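# How Much a Frozen Objective Costs in Meta-Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chua, Lei and Lee (2021) showed that a representation trained without regard for later fine-tuning can be useless on tasks where a MAML-like objective succeeds. Their frozen learner may keep only as many features as the tasks share. We ask what remains of this separation when it may keep more, and we study the question for an arbitrary set of allowed fine-tuning updates. For linear tasks whose updates do not cancel the shared component, we determine the minimax price of freezing for every such set. With $k$ shared features and $n$ target samples, the price is at most of order $\sqrt{k/n}$. Sparse and low-rank updates incur this price at every width and with every architecture. For the Euclidean updates of the original model, the separation disappears at width of order $\sqrt{k}\,n^{1/4}$, and no sooner. We also show that freezing is free essentially when fine-tuning could be replaced by a linear probe on extra fixed features. Finally, for general function classes, a wide frozen representation comes within a factor $\sqrt{k\log n}$ of the Rademacher rate of the fine-tuning set.

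## 1 Introduction

A representation meant for future tasks can be trained in two ways. Multi-task pretraining fits one set of features, with a separate linear head for each source task. Meta-learning methods in the style of MAML (Finn et al., 2017) also let each source task modify the features. Either representation can then be fine-tuned on a target task. The first objective is much simpler, so it matters how much is lost by using it.

Chua et al. (2021) call the two objectives FrozenRep and AdaptRep, and compare them on tasks that approximately share $k$ features. In their hard case, the task-specific updates carry more energy than the shared features. FrozenRep spends its $k$ features on the updates and learns nothing useful. However, all tasks in that example lie in a space of dimension $2k$, so a frozen representation of width $2k$ fits them exactly. This suggests the question studied here:

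> *Can extra width replace a fine-tuning-aware objective? If not, how large is the loss that no width removes?*

The answer depends on the set $K$ of changes that fine-tuning can make to a predictor. Let $\Lambda_j$ be the largest possible $j$-th eigenvalue of the second moment of a random element of $K$. For noise variance $\sigma^2$, define

$$m_\star=\max\{j:\ k\Lambda_j\ge j\sigma^2/n\}.$$

Our results are organized as follows.

- In Section 2, we describe the model and a class of *second-order* learners, which contains FrozenRep at every width.
- In Section 3, we show that **the price of freezing is of order $\sigma^2m_\star/n$ for every $K$**, for linear tasks under a non-cancellation condition. FrozenRep of width $k+m_\star$ pays at most this much on top of the rate of AdaptRep, and every second-order learner pays it. Without that condition, we prove a universal upper bound and characterize the sets for which freezing is free, up to a logarithm of the dimension.
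- In Section 4, we extend the upper bounds to general function classes.
- In Section 5, we treat specific sets. For Euclidean fine-tuning, we find the worst-case risk as a function of the width. For sparse and low-rank fine-tuning, we obtain an $\Omega(d/n)$ lower bound that holds at all widths.
- In Section 6, we show that the non-cancellation condition cannot be dropped from the sharp bound.

### 1.1 Related Work

Frozen objectives for exactly shared representations were analyzed by Du et al. (2021) and Tripuraneni et al. (2021). Cai et al. (2026) give sharp rates for estimating the shared subspace. Approximate sharing is studied by Chua et al. (2021), Duan and Wang (2023) and Tian et al. (2025). Pal et al. (2022) give an algorithm for a shared subspace with sparse updates.

The closest separations are those of Chua et al. (2021) and Block et al. (2024). The first fixes the width of the frozen learner. The second shows that a single matrix fitted to all source tasks is a poor starting point for low-rank adaptation. Our lower bound allows task-specific heads, any width, any architecture and any target algorithm, and it comes with a matching upper bound.

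Wide linear representations and the role of the task covariance are studied by Sun et al. (2021), Konobeev et al. (2021) and Yüksel et al. (2023). Huang et al. (2026) use the fact that a frozen encoder keeps the top eigenvectors of the task second moment to explain why weak features need wide models. Njaradi et al. (2026) optimize the representation size for linear probing. To our knowledge, none of these works determines the worst-case loss relative to a fine-tuning-aware objective.

Several ingredients are classical. The principle that linear estimators see only second moments goes back at least to Donoho et al. (1990). We use entropy arguments as in Yang and Barron (1999), and Assouad's method. The factor $\sqrt k$ in Lemma A.1 is an elementary relative of the projection bound of Kadec and Snobar (1971).

## 2 General Setting

### 2.1 Notation

We write $\|\cdot\|$ for the norm of a real separable Hilbert space. For a subspace $F$, $P_F$ is the orthogonal projection and $P_F^\perp=I-P_F$. The $j$-th largest eigenvalue of a positive semidefinite operator $A$ is $\lambda_j(A)$, taken to be zero beyond the dimension.

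The covering number $\mathcal N(K,\epsilon)$ uses closed balls centered in $K$. The Gaussian width is $G(K)=\mathbb E\sup_{h\in K}Z_h$, where $Z$ is a centered Gaussian process with $\mathbb E Z_hZ_{h'}=\langle h,h'\rangle$. The symbols $\lesssim$, $\gtrsim$ and $\asymp$ hide only universal constants.

### 2.2 Problem Setting

All tasks have the same known input distribution $p$. We identify a task with its regression function $f$, which lies in a closed subspace $\mathcal H\subseteq L^2(p)$.

The *fine-tuning set* $K\subset\mathcal H$ is known and compact, and satisfies $tK\subseteq K$ for $|t|\le1$. It need not be convex. Let $\rho=\max_{h\in K}\|h\|>0$ and $G=G(K)$.

A task distribution is the law of a pair $(b,h)$, where

$$f=b+h,\qquad b\in V,\qquad h\in K,\qquad \mathbb E\|b\|^2<\infty,$$

and $V$ is an unknown subspace of dimension at most $k$. Let $\mathcal P$ be the class of these distributions, and put

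$$M=\mathbb E[f\otimes f],\qquad S=\mathbb E[h\otimes h].$$

The target task is a fresh draw, from which the learner sees $n$ samples. The risk is $\mathbb E\|\hat f-f\|^2$, averaged over the task and the samples.

We identify a representation with the span $F$ of its features. As in the hard case of Chua et al. (2021), we consider the limit of infinitely many source tasks and samples. The two objectives become

$$\text{AdaptRep:}\quad\min_{\dim F\le k}\mathbb E\operatorname{dist}(f,F+K)^2,$$

$$\text{FrozenRep}(m):\quad\min_{\dim F\le m}\mathbb E\operatorname{dist}(f,F)^2=\min_{\dim F\le m}\operatorname{tr}(P_F^\perp M).$$

An *$\eta$-solution* is a feasible $F$ whose value is within $\eta$ of the minimum. Finite source data, imperfect optimization and a restricted architecture enter our upper bounds only through $\eta$.

For lower bounds we consider a larger class. A *second-order learner* is any estimator that sees the target samples and the pair $(\mathbb Ef,M)$, and nothing else about the task distribution.

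This class covers every squared-loss objective whose inner algorithm makes predictions that are affine in the labels. The expected training or validation loss of such an algorithm is a quadratic polynomial in $f$, so its task average depends only on $(\mathbb Ef,M)$. This holds for any architecture, any regularizer on the shared parameters and any number of samples per task. With infinitely many tasks, the class thus contains FrozenRep, ridge heads (Bertinetto et al., 2019), ANIL (Raghu et al., 2020) and MAML on a linearized network. Each may be followed by arbitrary fine-tuning on the target.

**Definition (Non-cancellation).** $\mathcal P_0\subseteq\mathcal P$ consists of the distributions with $S\preceq M$.

In words, adding the shared component does not lower the task energy in any direction. This holds whenever $\mathbb E[b\otimes h]=0$, as in the hard case of Chua et al. (2021).

## 3 FrozenRep in the Linear Setting

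### 3.1 Statistical Assumptions

Let $x\sim N(0,\Sigma)$ in $\mathbb R^d$ with $\Sigma\succ0$, and let $y=x^\top\theta+N(0,\sigma^2)$. We identify the task with $f=\Sigma^{1/2}\theta$, so that $\mathcal H=\mathbb R^d$.

Throughout the linear setting we assume

$$1\le k\le d,\qquad n\ge100k,\qquad\rho\le\sigma,$$

and we write $\tau^2=\sigma^2/n$. We do not restrict the size of $b$ or the ratio $d/n$, and we need no task diversity assumption.

### 3.2 Training Procedure

Define

$$\Lambda_j=\max_\mu\lambda_j\Big(\int h\otimes h\,d\mu\Big),\qquad m_\star=\max\{j\ge1:\ k\Lambda_j\ge j\tau^2\}.$$

Here $\mu$ ranges over probability measures on $K$, and $m_\star=0$ if no $j$ qualifies. Since $\Lambda_j\le\rho^2/j$, we always have

$$m_\star\tau^2\le\sqrt k\,\rho\tau.\tag{1}$$

**(Source training)** Run FrozenRep with width $k+m_\star$.

**(Target training)** Split the target samples in half. On the first half, select an update from a weighted list of candidates by penalized least squares. On the second half, fit a head on $F$ by least squares. The candidates come from nets of $K$, or of multiples of its convex hull. Appendix A gives the details.

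### 3.3 Performance Bound

The relevant rates are

$$r_K(\tau)=\tau^2+\inf_{\epsilon>0}\big\{\epsilon^2+\tau^2\log\mathcal N(K,\epsilon)\big\},\qquad r_{\rm A}=k\tau^2+r_K(\tau).$$

**Theorem 1.** *In each case below, there is a target procedure that uses only $F$, $K$, $\Sigma$, $\sigma$ and the target samples, and has the stated risk.*

*(a) If $F$ is an $\eta$-solution of AdaptRep, the risk over $\mathcal P$ is $\lesssim r_{\rm A}+\eta$.*

*(b) If $F$ is an $\eta$-solution of FrozenRep$(k+m_\star)$, the risk over $\mathcal P_0$ is $\lesssim r_{\rm A}+m_\star\tau^2+\eta$.*

*(c) For $F$ as in (b), the risk over all of $\mathcal P$ is $\lesssim k\tau^2+\sqrt k\,G\tau+\eta$.*

Part (a) is the benchmark. Part (b) does not require the frozen learner to recover $V$. To push a shared direction out of the representation, the updates must supply more than $m_\star$ stronger directions. The lost direction then has energy at most $\Lambda_{m_\star+1}$. At most $k$ directions can be lost, and $m_\star$ balances this loss against the cost of fitting a wider head.

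### 3.4 A Hard Case at Every Width

For a class $\mathcal Q$ of task distributions, let $R_{\rm frz}(\mathcal Q)$ be the minimax risk of second-order learners over $\mathcal Q$. Let $R_{\rm orc}$ be the supremum of the Bayes risk over $\mathcal P_0$. This is the worst-case risk of an ideal meta-learner that knows the entire task distribution.

**Theorem 2.** *For every fine-tuning set $K$, we have $R_{\rm orc}\lesssim r_{\rm A}\lesssim R_{\rm orc}\log(e+\rho/\tau)$ and*

$$R_{\rm orc}+\frac{\sigma^2m_\star}{n}\ \lesssim\ R_{\rm frz}(\mathcal P_0)\ \lesssim\ R_{\rm orc}\log(e+\rho/\tau)+\frac{\sigma^2m_\star}{n}.$$

The term $\sigma^2m_\star/n$ appears on both sides with no logarithmic loss. In particular, no second-order objective improves on plain FrozenRep of the right width by more than a logarithm over $\mathcal P_0$.

The lower bound hides the shared subspace completely. Suppose for illustration that $h$ is centered and isotropic. Pick any $k$-dimensional subspace $U$, and replace the component of $h$ in $U$ by independent centered noise of the same variance. The resulting tasks lie in $U+K$, yet their first two moments do not depend on $U$. Appendix B carries this out for a general $K$.

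### 3.5 When Freezing Is Free

Consider replacing fine-tuning by a linear probe on $j$ extra features that are fixed in advance. The best approximation error is the Kolmogorov width

$$d_j=\min_{\dim L\le j}\max_{h\in K}\operatorname{dist}(h,L),$$

and the resulting rate is $r_{\rm lin}(\tau)=\min_{j\ge0}\{(j+1)\tau^2+d_j^2\}$. Define

$$\Gamma(K)=\sup_{\tau>0}\frac{r_{\rm lin}(\tau)}{r_K(\tau)},$$

which measures how much fine-tuning can gain over such a probe.

**Theorem 3.** *For every $K\subset\mathbb R^d$, and for both $\mathcal Q=\mathcal P_0$ and $\mathcal Q=\mathcal P$,*

$$\sqrt{\frac{\Gamma(K)}{\log(ed)}}\ \lesssim\ \sup_{k,n,\sigma}\frac{R_{\rm frz}(\mathcal Q)}{r_{\rm A}}\ \lesssim\ \Gamma(K),$$

*where the supremum is over the parameters allowed in Section 3.1.*

Up to the square root and the logarithm, source training needs to account for fine-tuning exactly when fine-tuning does something that a linear probe cannot.

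## 4 FrozenRep in the Nonlinear Setting

### 4.1 Assumptions and Training Procedure

Now let $p$ be arbitrary and let $\mathcal H=L^2(p)$. Assume that $|y|\le1$, $\mathbb E[y\mid x]=f(x)$ and $n\ge4$. We assume no smoothness or approximate linearity of $K$.

Set $\tau^2=(\log n)/n$ in the definitions of $m_\star$ and $r_{\rm A}$. On the first half of the target samples, fit a head for each candidate update and clip the resulting predictor to $[-1,1]$. On the second half, aggregate these predictors.

### 4.2 Performance Bound

**Theorem 4.** *In this setting, all three bounds of Theorem 1 hold, for target procedures that use only $F$, $K$, $p$ and the samples. In particular, an $\eta$-solution of FrozenRep$(k+m_\star)$ gives, for every distribution in $\mathcal P$,*

$$\mathbb E\|\hat f-f\|^2\lesssim\frac{k\log n}{n}+G\sqrt{\frac{k\log n}{n}}+\eta.$$

The general bound of Chua et al. (2021) controls the estimation error of AdaptRep by a Rademacher complexity. If $K$ has Rademacher complexity at most $C/\sqrt n$ for all $n$, then $G\le C$, by the central limit theorem on finite subsets of $K$. Theorem 4 therefore recovers the rate $C/\sqrt n$ up to a factor $\sqrt{k\log n}$, without any fine-tuning during source training.

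## 5 Case Studies

We return to the linear setting.

### 5.1 Euclidean Fine-Tuning

The linear model of Chua et al. (2021) corresponds to $K=\{\Sigma^{1/2}\delta:\|\delta\|_2\le\delta_0\}$. For these ellipsoids $\Gamma(K)\le4$ (Appendix D). By Theorem 3, a frozen representation of suitable width attains $r_{\rm A}$ for every $\Sigma$.

We next find how much width is needed. Consider learners that know $\Sigma$ and $\delta_0$, and receive from source training only an exact solution of FrozenRep$(m)$. Let $R_m$ be their minimax risk over $\mathcal P$, maximized over all $d$ and $\Sigma$ with $\delta_0^2\operatorname{tr}\Sigma\le D^2$.

**Theorem 5.** *If $0<D\le\sigma$ and $k\le m\le k+D/\tau$, then*

$$R_m\asymp\frac{\sigma^2k}{n}+\frac{\sigma D}{\sqrt n}+\frac{D^2k}{m(m-k+1)}.$$

The first two terms form the target rate that Chua et al. (2021) prove for AdaptRep with unlimited source data. At $m=k$ the last term equals $D^2$, which recovers their constant lower bound.

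For $k\le D/\tau$, the smallest width at which the AdaptRep rate is attained is

$$m\asymp\sqrt{kD/\tau}=\sqrt k\,\big(nD^2/\sigma^2\big)^{1/4}.$$

Target fine-tuning is still essential at this width. If $h$ is uniform on the sphere of radius $D/\sqrt{2m}$ in $\mathbb R^{2m}$, a linear probe on $m$ features has error at least $D^2/(4m)$. Probing alone therefore needs width of order $D/\tau$, which grows as $\sqrt n$.

### 5.2 Sparse and Low-Rank Fine-Tuning

**Corollary 6.** *Let $\Sigma=I$ and $\sigma=1$. Suppose that $K$ lies in the unit ball and contains an orthonormal basis. Then*

$$\min\Big\{\frac dn,\sqrt{\frac kn}\Big\}\lesssim R_{\rm frz}(\mathcal P_0)\lesssim r_{\rm A}+\min\Big\{\frac dn,\sqrt{\frac kn}\Big\}.$$

The corollary applies to each of the following sets.

| Fine-tuning set | AdaptRep, upper bound | Any second-order learner, lower bound for $d\ge\sqrt{kn}$ |
|---|---|---|
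| $s$-sparse vectors of norm $\le1$ | $(k+s\log(dn))/n$ | $\sqrt{k/n}$ |
| $q\times q$ matrices of rank $\le r$ and Frobenius norm $\le1$, with $d=q^2$ | $(k+rq\log n)/n$ | $\sqrt{k/n}$ |
| Unit $\ell_1$ ball | $k/n+\sqrt{\log(2d)/n}$ | $\sqrt{k/n}$ |

Three consequences follow.

1. Once $n\ge d^2/k$, every second-order learner has worst-case risk $\Omega(d/n)$. This is the rate of least squares with no source tasks.
2. For sparse updates, freezing turns a $1/n$ rate into a $1/\sqrt n$ rate. By (1), no fine-tuning set of the same radius has a larger price over $\mathcal P_0$.
3. The $\ell_1$ ball with $d=\lceil\sqrt{kn}\rceil$ has $G\lesssim\sqrt{\log n}$. So Theorem 1(c), including its factor $\sqrt k$, is sharp up to $\sqrt{\log n}$.

The shared subspace can be hidden even when $b$ and $h$ are independent and orthogonal. Fix $\zeta\in\{\pm1\}^d$, draw a uniform sign $\xi$ and a uniform pair $i\ne j$, and set

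$$f=\frac{\xi\zeta}{\sqrt{d(d-1)}}+\frac{\zeta_ie_i-\zeta_je_j}{\sqrt2}.$$

These tasks share the single feature $\zeta$ up to 2-sparse updates. Nevertheless, $\mathbb Ef=0$ and $M=I/(d-1)$ for every $\zeta$.

## 6 A Hard Case with Cancellation

If the updates may cancel the shared component, the price can also grow with the complexity of $K$.

**Proposition 7.** *Let $\Sigma=I$, $\sigma=1$, $k=1$, $1\le s\le n$ and $d=\lceil4\sqrt{sn}\rceil$. Let $K$ be the set of $s$-sparse vectors of norm at most $1$. Then*

$$\sqrt{\frac sn}\lesssim R_{\rm frz}(\mathcal P)\lesssim\sqrt{\frac{s\log n}{n}},\qquad\text{whereas}\qquad R_{\rm frz}(\mathcal P_0)\lesssim\frac{s\log n}{n}+\frac1{\sqrt n}.$$

Taking $s\approx\sqrt n$ shows that Theorem 1(b) fails on $\mathcal P$. The proposition also shows that the dependence on $G$ in Theorem 1(c) is needed.

## 7 Conclusion

The advantage of fine-tuning-aware source training depends on the geometry of the updates. For Euclidean updates, modest extra width removes it. For sparse or low-rank updates, no width does. For non-cancelling tasks, the number $m_\star$ gives both a sufficient extra width and the remaining loss.

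We have not determined $R_{\rm frz}(\mathcal P)$ for every individual $K$ when cancellation is allowed. Our target procedures for general $K$ use nets and are not computationally efficient. We also assume squared loss and a fine-tuning set that does not depend on the learned initialization. It would be interesting to find the price of freezing when $K$ itself must be learned.

## A Proofs of Theorems 1 and 4

We first bound what a frozen representation misses. We then analyze target training and combine the two.

### A.1 Source Guarantees

The following lemma holds in any $\mathcal H$.

**Lemma A.1 (Transfer).** *Let $F$ be an $\eta$-solution of FrozenRep$(m)$ with $m\ge k$. Put $P=P_F^\perp$ and $\psi=\eta+\sum_{j=m-k+1}^m\Lambda_j$.*

*(i) Every subspace $W\perp F$ of dimension at most $k$ satisfies $\operatorname{tr}(P_WM)\le\psi$.*

*(ii) If $S\preceq M$, then $\mathbb E\|P(f-h)\|^2\le4\psi$.*

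*(iii) In general, there are a random vector $g$ and a random number $a\ge0$ such that*

$$g\in(1+a)\,\overline{\operatorname{conv}}K,\qquad\mathbb Ea^2\le k,\qquad\mathbb E[g\otimes g]\preceq S,\qquad\mathbb E\|P(f-g)\|^2\le\psi.$$

*(iv) The truncation $\bar g=g\,\mathbf 1\{\|Pg\|\le2\rho\}$ satisfies $\mathbb E\|P(f-\bar g)\|^2\le5\psi$.*

*Proof.* (i) Ky Fan's maximum principle and the definition of an $\eta$-solution give

$$\operatorname{tr}(P_FM)+\operatorname{tr}(P_WM)\le\sum_{j\le m+k}\lambda_j(M),\qquad\operatorname{tr}(P_FM)\ge\sum_{j\le m}\lambda_j(M)-\eta.$$

The quadratic forms of $M$ and $S$ agree on $V^\perp$, which has codimension at most $k$. By Courant–Fischer, $\lambda_{j+k}(M)\le\lambda_j(S)\le\Lambda_j$. Subtracting the two inequalities proves (i).

(ii) Take $W=PV$. Then $Pb=P_Wb=P_Wf-P_Wh$, so

$$\mathbb E\|Pb\|^2\le2\operatorname{tr}(P_WM)+2\operatorname{tr}(P_WS)\le4\psi.$$

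(iii) The scalar random variables $\langle v,b\rangle$, for $v\in\mathcal H$, form a space of dimension $r\le k$. Let $w=(w_1,\dots,w_r)$ be a basis of this space with $\mathbb E[ww^\top]=I$. For a square-integrable random vector $Z$, define

$$\Pi Z=\sum_jw_j\,\mathbb E[w_jZ].$$

For each $v$, the variable $\langle v,\Pi Z\rangle$ is the orthogonal projection of $\langle v,Z\rangle$ onto that space. Hence $\Pi b=b$. Moreover, the second moments of both $\Pi Z$ and $Z-\Pi Z$ are dominated by that of $Z$.

Set $g=h-\Pi h$. Since $\Pi b=b$, we also have $g=f-\Pi f$. Thus $\mathbb E[g\otimes g]$ is dominated by both $S$ and $M$.

The vector $P(f-g)=P\Pi f$ always lies in the fixed subspace $W=\operatorname{span}_j\{P\,\mathbb E[w_jf]\}$, which is orthogonal to $F$. By (i),

$$\mathbb E\|P\Pi f\|^2=\mathbb E\|P_W\Pi f\|^2\le\operatorname{tr}(P_WM)\le\psi.$$

Finally, let $(w',h')$ be an independent copy of $(w,h)$. Then $\Pi h=\mathbb E'[\langle w,w'\rangle h']$, and $\mathbb E'|\langle w,w'\rangle|\le\|w\|_2$. As $K$ is symmetric, $\Pi h\in\|w\|_2\,\overline{\operatorname{conv}}K$. Take $a=\|w\|_2$.

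(iv) The vector $P\Pi h$ lies in $W'=\operatorname{span}_j\{P\,\mathbb E[w_jh]\}$. Therefore $\operatorname{dist}(Pg,W')=\operatorname{dist}(Ph,W')\le\rho$. On the event $\|Pg\|>2\rho$, this gives $\|P_{W'}g\|^2\ge\frac34\|Pg\|^2$. Using $\mathbb E[g\otimes g]\preceq M$ and (i),

$$\mathbb E\|P(g-\bar g)\|^2\le\tfrac43\operatorname{tr}(P_{W'}M)\le\tfrac43\psi.$$

Together with (iii), this yields the bound $2\psi+\frac83\psi\le5\psi$. ∎

### A.2 Target Guarantees

**Lemma A.2.** *Let $\dim F=m$ and $P=P_F^\perp$. Let $\mathcal U$ be a countable list of vectors in $F^\perp$, with weights $\omega_u>0$ of sum at most one. In the linear setting, assume also that $m\le n/4$ and that $\|u\|\le2\sigma$ for all $u\in\mathcal U$. In either setting, there is an estimator such that, for every fixed task $f$,*

$$\mathbb E\|\hat f-f\|^2\lesssim(m+1)\tau^2+\inf_{u\in\mathcal U}\big\{\|Pf-u\|^2+\tau^2\log(1/\omega_u)\big\}.$$

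*Proof in the linear setting.* We work with whitened inputs.

*Selecting the update.* Let $(X,y)$ be the first $\lceil n/2\rceil$ samples. As a function of $XP_F$ alone, choose a matrix $Q$ with $n'=\lceil n/2\rceil-m\ge n/4$ orthonormal rows such that $QXP_F=0$. The matrices $XP_F$ and $XP$ and the noise are independent. Hence $(QXP,Qy)$ consists of $n'$ independent samples with inputs $N(0,P)$, parameter $Pf$ and noise variance $\sigma^2$.

Put $\nu=37\sigma^2$, and let $\hat u$ minimize

$$\|Qy-QXu\|_2^2+12\nu\log(1/\omega_u).$$

The minimum exists because only finitely many weights exceed any positive threshold.

If $\|Pf\|>4\sigma$, all the distances $\|Pf-u\|$ are within a factor $3$ of each other, so any choice is good enough. Suppose then that $\|Pf\|\le4\sigma$. All the distances are now at most $6\sigma$.

Fix $u_0$ and let $a=\|Pf-u_0\|$. Consider any $u$ with $t=\|Pf-u\|\ge2a$. The residuals $R$ and $R_0$ of $u$ and $u_0$ on one sample are centered and jointly Gaussian. Their covariance matrix $C$ satisfies

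$$C_{22}=\sigma^2+a^2\le\nu,\qquad C_{11}-C_{22}\ge\tfrac34t^2,\qquad\det C\le\sigma^2\|u-u_0\|^2+t^2a^2\le\tfrac94t^2\nu.$$

Take $s=1/(12\nu)$. Since $2sC_{22}<1$, the following expectation is finite, and

$$\mathbb Ee^{-s(R^2-R_0^2)}=\big(1+2s(C_{11}-C_{22})-4s^2\det C\big)^{-1/2}\le\Big(1+\frac{t^2}{16\nu}\Big)^{-1/2}\le e^{-t^2/(64\nu)}.$$

The last step uses $t^2\le\nu$. Chernoff's bound now gives $\mathbb P(\hat u=u)\le(\omega_u/\omega_{u_0})e^{-n't^2/(64\nu)}$. Summing over $u$, we get for all $z\ge4a^2$

$$\mathbb P\big(\|Pf-\hat u\|^2\ge z\big)\le\min\big\{1,\ \omega_{u_0}^{-1}e^{-n'z/(64\nu)}\big\}.$$

Integration yields $\mathbb E\|Pf-\hat u\|^2\lesssim a^2+\tau^2(1+\log(1/\omega_{u_0}))$.

*Fitting the head.* On the remaining samples, regress $y-x^\top\hat u$ on $P_Fx$ to obtain $\hat v\in F$, and output $\hat f=\hat u+\hat v$. Given $\hat u$, the regression noise is Gaussian, is independent of $P_Fx$, and has variance $\sigma^2+\|Pf-\hat u\|^2$. By the formula for the mean of an inverse Wishart matrix,

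$$\mathbb E\big[\|\hat v-P_Ff\|^2\mid\hat u\big]=\frac{m(\sigma^2+\|Pf-\hat u\|^2)}{\lfloor n/2\rfloor-m-1}\lesssim m\tau^2+\|Pf-\hat u\|^2.$$

Adding the two errors proves the claim. ∎

*Proof in the nonlinear setting.* We use two published results for $N\ge2$ samples with $|y|\le1$.

1. Least squares over a class $\mathcal F$, clipped to $[-1,1]$, has risk at most $Cv(\log N)/N+2\inf_{g\in\mathcal F}\|g-f\|^2$. Here $v\ge1$ bounds the VC dimension of the subgraphs of $\mathcal F$ (Györfi et al., 2002, Theorem 11.5).
2. Given countably many $[-1,1]$-valued functions $f_u$ with prior weights $\omega_u$, the progressive mixture rule has risk at most $\inf_u\{\|f_u-f\|^2+8\log(1/\omega_u)/(N+1)\}$ (Catoni, 2004; Audibert, 2009).

The subgraphs of the affine class $u+F$ are nonnegativity sets of functions in the span of $F$ and $(x,t)\mapsto u(x)-t$. Their VC dimension is therefore at most $m+1$. Also, $\operatorname{dist}(f,u+F)=\|Pf-u\|$.

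Apply the first result to each $u+F$ on the first half of the samples. Then apply the second result to the fitted predictors on the second half. Taking expectations proves the claim. ∎

### A.3 Deducing the Theorems

In the linear setting, (1) gives $k+m_\star\le k+\sqrt{kn}\le n/4$. All candidates below have norm at most $2\rho\le2\sigma$, so Lemma A.2 applies. In both settings, at width $m=k+m_\star$, the definition of $m_\star$ gives

$$\psi\le\eta+k\Lambda_{m_\star+1}\le\eta+(m_\star+1)\tau^2.$$

For (a) and (b), let $\mathcal U$ be the image under $P$ of a minimal $\epsilon$-net of $K$, with uniform weights. Choose $\epsilon$ to nearly attain the infimum in $r_K$. Lemma A.2 bounds the risk by a constant times

$$(\dim F)\tau^2+r_K(\tau)+\mathbb E\operatorname{dist}(f,F+K)^2.$$

In (a), the last term is at most $\eta$, because $V$ has objective value zero. In (b), it is at most $4\psi$ by Lemma A.1(ii).

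For (c), we may assume $G<\infty$. For each integer $\ell\ge1$, let

$$K_\ell=\{Pv:\ v\in\ell\,\overline{\operatorname{conv}}K,\ \|Pv\|\le2\rho\}.$$

Its Gaussian width is at most $\ell G$. Sudakov's inequality states that $\log\mathcal N(A,\epsilon)\lesssim G(A)^2/\epsilon^2$ (Vershynin, 2018, Section 7.4). So $K_\ell$ has a net of radius $\sqrt{\ell G\tau}$ whose size $N_\ell$ satisfies $\log N_\ell\lesssim\ell G/\tau$. Give each of its points weight $2^{-\ell}/N_\ell$, and let $\mathcal U$ list all these nets.

For a given task, take $\ell=\lceil1+a\rceil$ with $a$ from Lemma A.1. Then $P\bar g\in K_\ell$, and the infimum in Lemma A.2 is

$$\lesssim\|P(f-\bar g)\|^2+\ell G\tau+\ell\tau^2.$$

Average over tasks, using $\mathbb E\ell\le2+\sqrt k$ and Lemma A.1(iv). The risk is $\lesssim(k+m_\star)\tau^2+\sqrt k\,G\tau+\eta$. Finally, $G\ge\rho\sqrt{2/\pi}$, so (1) absorbs the term $m_\star\tau^2$. ∎

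## B Proof of Theorem 2

Clearly $R_{\rm orc}\le R_{\rm frz}(\mathcal P_0)$, and Theorem 1(a) gives $R_{\rm orc}\lesssim r_{\rm A}$. The theorem therefore follows from Theorem 1(b) and the next two lemmas.

**Lemma B.1.** *$R_{\rm orc}\ge k\tau^2/8$ and $r_{\rm A}\lesssim R_{\rm orc}\log(e+\rho/\tau)$.*

*Proof.* Take $h=0$ and $b$ uniform on $\{\pm\tau/2\}^k\times\{0\}^{d-k}$. Applying Lemma E.1 to each sign flip proves the first claim.

Put $\epsilon=3\sqrt{R_{\rm orc}}$, so that $\epsilon\ge\tau$. Suppose that $A\subseteq K$ is $\epsilon$-separated, lies in a ball of radius $2\epsilon$, and has $\log|A|>6\epsilon^2/\tau^2$. Take $b=0$ and $h$ uniform on $A$.

The sample distribution of each task is within KL divergence $2\epsilon^2/\tau^2$ of that of the center of the ball. By Fano's inequality, every test for $h$ errs with probability at least $1/2$. The Bayes risk is then at least $\epsilon^2/8>R_{\rm orc}$, a contradiction.

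For $t\ge\epsilon$, scaling by $\epsilon/t$ maps $K$ into itself. The same size bound therefore holds for $t$-separated subsets of $K$ in balls of radius $2t$. It follows that

$$\mathcal N(K,t)\le\mathcal N(K,2t)\,e^{6\epsilon^2/\tau^2}.$$

Since $\mathcal N(K,\rho)=1$, iteration gives $\tau^2\log\mathcal N(K,\epsilon)\lesssim\epsilon^2\log(e+\rho/\tau)$. ∎

**Lemma B.2.** *$R_{\rm frz}(\mathcal P_0)\gtrsim m_\star\tau^2$.*

*Proof.* Put $N=m_\star$. By Lemma B.1, we may assume $N\ge3k$. Let $\lambda=\Lambda_N$, so that $k\lambda\ge N\tau^2$.

*A family with equal moments.* Draw $h$ from a measure attaining $\Lambda_N$. After multiplying $h$ by a random sign, we may assume $\mathbb Eh=0$. Let $v_1,\dots,v_N$ be orthonormal top eigenvectors of $S$, with eigenvalues $s_i\ge\lambda$, and let $L$ be their span. With independent uniform signs $\xi_i$, define

$$z=\sum_{i=1}^N\Big(-\frac{\lambda}{s_i}\langle h,v_i\rangle+\xi_i\sqrt{2\lambda-\lambda^2/s_i}\Big)v_i.$$

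Direct computation gives

$$\mathbb Ez=0,\qquad\mathbb E[zh^\top]=-\lambda P_L,\qquad\mathbb E[zz^\top]=2\lambda P_L.$$

For each $k$-dimensional subspace $U\subset L$, consider the tasks $f=P_Uz+h$. They have mean zero and

$$M=S-\lambda P_U-\lambda P_U+2\lambda P_U=S.$$

Every such distribution lies in $\mathcal P_0$, and a second-order learner receives the same source information for all $U$. Its worst-case risk is thus at least the Bayes risk when $U$ is uniformly random and independent of $(h,z)$.

*The Bayes risk.* The part of $z$ involving the signs has squared norm at least $N\lambda$, and it is symmetric given $h$. Therefore $\|z\|^2\ge N\lambda$ with probability at least $1/2$.

Given $(h,z)$ with $z\ne0$, the variable $\beta=\|P_Uz\|^2/\|z\|^2$ has the $\mathrm{Beta}(k/2,(N-k)/2)$ law, and

$$P_Uz=\beta z+\|z\|\sqrt{\beta(1-\beta)}\,v.$$

By invariance under rotations of $L$ that fix $z$, the vector $v$ is uniform on the unit sphere of $L\cap z^\perp$, given $(h,z,\beta)$. Furthermore,

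$$\mathbb E[\beta(1-\beta)]=\frac{k(N-k)}{N(N+2)}\ge\frac{k}{4N},\qquad\mathbb E\beta^2=\frac{k(k+2)}{N(N+2)}\le\frac{3k^2}{N^2}.$$

By the Paley–Zygmund inequality, $\beta(1-\beta)\ge k/(8N)$ with probability at least $1/192$.

Reveal $(h,z,\beta)$ to the learner, which can only lower the Bayes risk. With probability at least $1/384$, the task is then uniform on a sphere of squared radius at least $k\lambda/8$, in an affine space of dimension $N-1\ge2$. By Lemma E.2, the risk is $\gtrsim\min\{k\lambda,N\tau^2\}=N\tau^2$. ∎

## C Proof of Theorem 3

Both $r_{\rm lin}$ and $r_K$ lie between $\tau^2$ and $\tau^2+\rho^2$. Letting $\tau\to\infty$ shows that $\Gamma\ge1$.

*Upper bound.* Let $j$ attain $r_{\rm lin}(\tau)$. If $j>n/5$, then $r_{\rm lin}\ge\sigma^2/5\ge\rho^2/5$, and we may replace $j$ by $0$ at the cost of a constant factor. So assume $j\le n/5$.

Let $L$ attain $d_j$. The space $V+L$ is feasible for FrozenRep$(k+j)$, so the optimal value of that objective is at most $d_j^2$. Lemma A.2 with $\mathcal U=\{0\}$ gives risk $\lesssim k\tau^2+r_{\rm lin}(\tau)\le\Gamma r_{\rm A}$ over all of $\mathcal P$.

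*Lower bound.* Taking $k=1$ and $\tau\ge\rho$ in Lemma B.1 shows that the supremum is $\gtrsim1$.

Now fix any $\tau$. Let $\Phi=\max_jj\min\{\Lambda_j,\tau^2\}$, and let $i$ be the number of indices with $\Lambda_j\ge\tau^2$. Then $i\tau^2\le\Phi$, and $\Lambda_j\le\Phi/j$ for $j>i$. By Lemma E.3,

$$r_{\rm lin}(\tau)\le(2i+1)\tau^2+2\sum_{i<j\le d}\Lambda_j\le\tau^2+4\Phi\log(ed).$$

With $A=\Phi/r_K(\tau)$, this gives $r_{\rm lin}(\tau)/r_K(\tau)\le1+4A\log(ed)$. It remains to show that the supremum is $\gtrsim\sqrt A$ when $A\ge1$.

Let $N$ attain $\Phi$, and put $\lambda=\Phi/N=\min\{\Lambda_N,\tau^2\}$. Then $N\ge\Phi/\tau^2\ge A$. Choose

$$k=\lfloor N/\sqrt A\rfloor\ge1,\qquad\tilde\tau^2=k\lambda/N\le\tau^2.$$

Take $n\ge100k$ large enough that $\sigma=\tilde\tau\sqrt n\ge\rho$. For these parameters $m_\star\ge N$, so Lemma B.2 gives

$$R_{\rm frz}(\mathcal P_0)\gtrsim N\tilde\tau^2=k\lambda\ge\frac{\Phi}{2\sqrt A}.$$

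On the other hand, $r_K$ is nondecreasing, so $r_{\rm A}\le k^2\lambda/N+r_K(\tau)\le2\Phi/A$. The ratio is $\gtrsim\sqrt A$. ∎

## D Proofs for Sections 5 and 6

### D.1 Euclidean Fine-Tuning

*Ellipsoids have $\Gamma\le4$.* Given $\epsilon$, let $j$ be the number of semi-axes of length at least $2\epsilon$. Then $d_j\le2\epsilon$. Comparing volumes in the span of these axes gives $\mathcal N(K,\epsilon)\ge2^j$. Hence $r_{\rm lin}\le4(\tau^2+\epsilon^2+\tau^2\log\mathcal N(K,\epsilon))$ for every $\epsilon$.

*Proof of Theorem 5, upper bound.* Any second moment on $K$ has the form $S=\Sigma^{1/2}C\Sigma^{1/2}$ with $\operatorname{tr}C\le\delta_0^2$. Bounding the nuclear norm by a product of Frobenius norms gives

$$\sum_j\sqrt{\lambda_j(S)}=\|\Sigma^{1/2}C^{1/2}\|_*\le\sqrt{\operatorname{tr}\Sigma\cdot\operatorname{tr}C}\le D.$$

Thus $\Lambda_j\le D^2/j^2$. In Lemma A.1, therefore,

$$\psi\le\sum_{j=m-k+1}^m\frac{2D^2}{j(j+1)}\le\frac{2D^2k}{m(m-k+1)}.$$

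Let $L$ be spanned by the top $\min\{d,\lfloor D/\tau\rfloor\}$ eigenvectors of $\Sigma$. Every $h\in K$ satisfies $\|P_L^\perp h\|^2\le D^2/(\lfloor D/\tau\rfloor+1)\le D\tau$. With $g$ from Lemma A.1(iii), whose second moment is dominated by $S$,

$$\mathbb E\operatorname{dist}(f,F+L)^2\le2\,\mathbb E\|P_F^\perp(f-g)\|^2+2\,\mathbb E\|P_L^\perp g\|^2\le2\psi+2D\tau.$$

Also, $\dim(F+L)\le k+2D/\tau\le k+2\sqrt n\le n/4$. Lemma A.2, applied to $F+L$ with $\mathcal U=\{0\}$, gives the bound.

*Lower bound.* Lemma B.1 gives the term $k\tau^2$. This also covers the term $D\tau$ unless $D/\tau>k$. In that case, take $d=\lceil D/\tau\rceil$ and $\delta_0^2\Sigma=D^2I/d$. Let $b=0$, and let $h$ be uniform on the sphere of radius $D/\sqrt d$. Lemma E.2 gives risk $\gtrsim D\tau$.

For the last term, put $i=\min\{k,m-k+1\}$, $q=m-k+i$ and $\lambda=D^2/(2q^2)$. Decompose $\mathbb R^d$ orthogonally as $L_1\oplus L_2\oplus L_3$, with dimensions $q$, $k-i$ and $n$. Let $\delta_0^2\Sigma$ equal $D^2/(2q)$ on $L_1$ and $D^2/(2d)$ on its complement. Then $\delta_0^2\operatorname{tr}\Sigma\le D^2$.

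For an $i$-dimensional subspace $U\subset L_3$, draw independently:

- $h$ uniformly from the sphere of radius $D/\sqrt{2q}$ in $L_1$;
- $b_2$ from $N(0,\lambda P_{L_2})$;
- $b_3$ uniformly from the sphere of radius $\sqrt{i\lambda/2}$ in $U$.

Set $b=b_2+b_3$. Then $M=\lambda P_{L_1\oplus L_2}+\frac\lambda2P_U$. The unique solution of FrozenRep$(m)$ is $L_1\oplus L_2$, whatever $U$ is.

When $U$ is uniformly random, $b_3$ is uniform on a sphere in $L_3$. Reveal $h$ and $b_2$ and apply Lemma E.2. The risk is $\gtrsim\min\{i\lambda,\sigma^2\}=i\lambda$.

If $m<2k$, then $i=m-k+1$ and $q\le2i$. If $m\ge2k$, then $i=k$ and $q=m\le2(m-k+1)$. In both cases $i\lambda\ge D^2k/(8m(m-k+1))$. ∎

### D.2 Sparse and Low-Rank Fine-Tuning

*Proof of Corollary 6.* The uniform measure on $j$ basis vectors shows that $\Lambda_j=1/j$ for $j\le d$. Hence $m_\star=\min\{d,\lfloor\sqrt{kn}\rfloor\}$. Apply Theorem 1(b) and Lemma B.2. ∎

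The bounds on $r_{\rm A}$ in the table come from standard covering estimates:

- For sparse vectors, $\log\mathcal N(K,n^{-1/2})\lesssim s\log(dn)$, by a volume bound on each support.
- For low-rank matrices, $\log\mathcal N(K,n^{-1/2})\lesssim rq\log n$ (Candès and Plan, 2011, Lemma 3.1, together with a grid for the norm).
- For the $\ell_1$ ball, $G\lesssim\sqrt{\log(2d)}$, and Sudakov's inequality gives $r_K\lesssim\tau^2+G\tau$.

### D.3 Proof of Proposition 7

The upper bounds follow from Corollary 6 and from Theorem 1(c) with $G\lesssim\sqrt{s\log d}$.

For the lower bound, fix $\zeta\in\{\pm1\}^d$. Draw a uniform $s$-subset $J$ of the coordinates, and set $h=s^{-1/2}\sum_{i\in J}\zeta_ie_i$. Then

$$\mathbb Eh=\frac{\sqrt s}{d}\zeta,\qquad\operatorname{Cov}(h)=\lambda\Big(I-\frac{\zeta\zeta^\top}{d}\Big),\qquad\lambda=\frac{d-s}{d(d-1)}\le\frac1d.$$

With an independent uniform sign $\xi$, let $b=-(\sqrt s/d+\xi\sqrt{\lambda/d})\,\zeta$. The tasks $f=b+h$ have mean zero and $M=\lambda I$ for every $\zeta$.

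Now draw $\zeta$ uniformly, and reveal $(J,\xi)$. When $\xi=1$, the coordinates of $f$ outside $J$ are independent signs times a number $\alpha\in[\sqrt s/d,\,2\sqrt s/d]$. The choice of $d$ ensures that $2\alpha\le\tau$ and $d\ge4s$. Applying Lemma E.1 to each of these coordinates, the risk is at least

$$\frac12(d-s)\frac{(2\alpha)^2}{8}\gtrsim\frac sd\gtrsim\sqrt{\frac sn}.\qquad∎$$

## E Technical Lemmas

All three lemmas concern the linear setting.

**Lemma E.1 (Two-point bound).** *Let $f$ be a random task and $L$ a subspace. Let $T$ be a map that preserves the law of $f$, with $Tf-f\in L$ and $\|Tf-f\|\le\tau$. Then every estimator satisfies $\mathbb E\|P_L(\hat f-f)\|^2\ge\frac18\mathbb E\|Tf-f\|^2$.*

*Proof.* Fix $f$ and let $\Delta=\|Tf-f\|$. The sample distributions under $f$ and $Tf$ have KL divergence $\Delta^2/(2\tau^2)\le1/2$. By Pinsker's inequality, their total variation distance is at most $1/2$.

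For every value of $\hat f$, the two squared errors in $L$ sum to at least $\Delta^2/2$. The average of the two risks is therefore at least $\Delta^2/8$. Now average over $f$. ∎

**Lemma E.2 (Spherical priors).** *Let $f$ be uniform on a sphere of radius $r$ in an affine space of dimension $N\ge2$. Then the Bayes risk is at least $\frac1{48}\min\{r^2,N\tau^2\}$.*

*Proof.* Choose $\lfloor N/2\rfloor\ge N/3$ mutually orthogonal planes through the center, inside the affine space. Let $r_j$ be the length of the component of $f$ in plane $j$, measured from the center.

Rotate this component by an angle depending only on $r_j$, chosen so that $f$ moves by $\min\{r_j,\tau\}$. This preserves the law of $f$. By Lemma E.1, the risk in plane $j$ is at least $\frac18\mathbb E\min\{r_j^2,\tau^2\}$.

Finally, $\mathbb P(r_j^2\ge r^2/N)=(1-1/N)^{(N-2)/2}\ge1/2$. Sum over the planes. ∎

**Lemma E.3.** *For $0\le i\le d$, we have $d_{2i}^2\le2\sum_{j>i}\Lambda_j$.*

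*Proof.* We use the standard semidefinite relaxation of the width (see Varadarajan et al., 2007). By the minimax theorem and Ky Fan's principle,

$$\min_{\substack{0\preceq Q\preceq I\\ \operatorname{tr}Q=i}}\ \max_{h\in K}\ h^\top(I-Q)h=\max_\mu\sum_{j>i}\lambda_j\Big(\int hh^\top d\mu\Big)\le\sum_{j>i}\Lambda_j.$$

For a minimizing $Q$, let $L$ be spanned by the eigenvectors with eigenvalue above $1/2$. Then $\dim L\le2i$ and $P_L^\perp\preceq2(I-Q)$, which proves the claim. ∎
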